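\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\gap}{\operatorname{gap}}

\title{\LARGE\bf Learning-to-Communicate without Baseline Sharing:\\ Polylogarithmic Approximation for\\ Non-Classical Information Structures}
\author{Claude}
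\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning-to-communicate (LTC), a team in a decentralized partially observable Markov decision process (Dec-POMDP) optimizes its control and its costly communication together. The known efficient algorithms require free baseline sharing with a quasi-classical information structure, communication decisions that ignore private information, and tractable one-step team problems. We show that all three requirements can be traded for an approximation factor. We consider $n$ agents, any of whom may call for a complete exchange of information at price $\kappa$. When the joint observations are $\gamma$-observable, we plan and learn in quasi-polynomial time a strategy whose cost of decentralization, that is, lost reward plus communication cost, is within a factor $O(n^2\log^3(H/\epsilon))\cdot\max\{1,\kappa/\Delta\}$ of the minimum, up to an additive $\epsilon$. Here $H$ is the horizon and $\Delta$ is the action gap of the centralized problem. The minimum is over all strategies, including those that signal through silence or through the plant. Linear dependence on $\kappa/\Delta$, and at least linear dependence on $n$, are necessary unless NP has randomized quasi-polynomial algorithms. The guarantee follows from a more general theorem that needs no gap. That theorem also matches the reward of the best decentralized event-triggered controller that holds its input between transmissions, with polylogarithmically more transmissions.
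\end{abstract}

\section{Introduction}

Learning-to-communicate (LTC) asks a team of partially informed agents to learn when to talk together with how to act \cite{foerster,sukhbaatar,jiang}. In much of the empirical literature, the agents share nothing for free, and each agent chooses her messages from what she has seen privately. Event-triggered control poses a similar question for a known plant \cite{heemels}. In both settings the information structure (IS) is typically \emph{non-classical}. Silence and control actions carry information, so what an agent should believe depends on the strategies being optimized.

Liu, You, and Zhang \cite{LYZ} obtained quasi-polynomial time and sample complexities for LTC by excluding these effects. They assume a free \emph{baseline sharing} protocol whose IS is quasi-classical (QC). They let communication decisions depend on common information only, and impose two more conditions that keep the IS QC after communication. They also assume that the resulting one-step team problems are tractable. Each restriction is backed by a hardness result. The setting that motivates LTC, with no baseline sharing and privately triggered messages, is thus left without a guarantee.

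Those hardness results concern exact optimization or small additive error. We ask how well one can do up to a factor. Let $\Reg(g)$ be the reward that a strategy $g$ loses relative to an optimal centralized controller, plus what $g$ pays for communication. Suppose that an exchange of information costs $\kappa$, and that every joint action other than the optimal one costs the centralized controller at least $\Delta\ge\epsilon$. Under the observability assumption of \cite{LYZ}, and none of their other structural assumptions, we find in quasi-polynomial time a strategy $\hat g$ with
\begin{equation}\label{eq:intro}
\Reg(\hat g)\le O\big(n^2\log^3(H/\epsilon)\big)\cdot\max\{1,\kappa/\Delta\}\cdot\min_g\Reg(g)+\epsilon .
\end{equation}
For a fixed number of agents the factor is optimal up to logarithms. The worst-case approximability of LTC in this model is therefore set by the price of a message relative to the price of a mistake, and a non-classical IS is no obstacle to attaining it.

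\paragraph{Contributions.}
(i) We show that an efficient algorithm must lose a factor $\Omega(\kappa/\Delta)$ and a factor $\Omega(n)$, and that deciding when to communicate from common information alone can lose a factor $H$ (\S\ref{sec:hard}).
(ii) We prove an approximate separation of control from communication. Between exchanges, each agent may play her most likely action under a centralized reference strategy, whatever communication rule is in use (Lemma~\ref{lem:guess}).
(iii) We give a planning algorithm that competes with every strategy, once that strategy is charged a polylogarithmically inflated price for each exchange and for each departure from a library of references (Theorem~\ref{thm:library}). No gap is needed here, and the reward is matched up to $\epsilon$.
(iv) We deduce \eqref{eq:intro}, in a form that allows near-ties (Theorem~\ref{thm:gap}), and obtain the same guarantees for an unknown plant (Theorem~\ref{thm:learn}) and under a communication budget (Corollary~\ref{cor:budget}).

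\subsection{Related Work}

\paragraph{Deciding when to communicate.}
Optimal planning in Dec-POMDPs is NEXP-complete \cite{bernstein}, also with costly communication \cite{pynadath,GZ04}, and one-step team problems are NP-hard \cite{tsitsiklis}. Our communication model, in which any agent can start a full exchange at a fixed price, goes back to \cite{xuan}; see also \cite{GZ08,sudhakara}. For agents with decoupled dynamics, Sudhakara et al.\ \cite{sudhakara} give an exact dynamic program over beliefs and prescriptions, using the common-information approach of \cite{nayyar}. Executing a centralized strategy with few messages \cite{xuanlesser,roth} and communicating when a myopic value of information is high \cite{becker} are established heuristics. Our algorithm draws on both ideas. We know of no earlier approximation guarantee against the jointly optimal strategy for general dynamics. Bedaywi et al.\ \cite{bedaywi} study the related question of efficiently finding a short and useful protocol for a single collaborative decision. They count bits, whereas we count exchanges along a controlled trajectory.

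\paragraph{Provable planning and learning under partial observability.}
Golowich, Moitra, and Rohatgi \cite{GMRplan,GMRlearn} solved $\gamma$-observable POMDPs in quasi-polynomial time, and we use their two main theorems as black boxes. Liu and Zhang \cite{LZ} treated several agents with strategy-independent common-information-based beliefs, and \cite{LYZ} reduces QC LTC problems to that case. Our results do not subsume \cite{LYZ}: on their examples they reach additive error $\epsilon$ and allow prices that depend on the content of a message.

\paragraph{Techniques.}
Our call rules combine greedy selection with decreasing thresholds, familiar from submodular optimization \cite{BV}, with policy improvement for optimal stopping by nested simulation \cite{kolodko}. Our deadlines follow the binary indexing of \cite{fenwick}. The sampler in \S\ref{sec:sample} uses canonical witnesses \cite{karp} inside a divide-and-conquer recursion, in the spirit of \cite{gore,lindsten}. Guarantees that inflate one part of an objective and preserve the other appear in facility location \cite{jain}.

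\section{Preliminaries}

\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$, and $D^+=\max\{D,0\}$. Intervals of time contain integers only. The letter $C$ denotes a sufficiently large universal constant, and $\epsilon,\delta\in(0,1/2)$. Running times count arithmetic operations and draws of uniform random numbers.

\subsection{Learning-to-Communicate Formulation}

\subsubsection{Decision-making components}
The plant has horizon $H$, finite state space $\cS$, joint actions $\cA=\prod_{i\in[n]}\cA_i$, and joint observations $\cO=\prod_{i\in[n]}\cO_i$. It starts from $s_1\sim\mu_1$. At step $h$ it emits $o_h\sim\mathbb O_h(\cdot\mid s_h)$, receives $a_h$, pays $\mathcal R_h(s_h,a_h)\in[0,1]$, and moves to $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. The \emph{history} at step $h$ is $(o_{1:h},a_{1:h-1})$. Its \emph{window} of length $L$ is
\[
z_h=(a_{h-L},o_{h-L+1},\dots,a_{h-1},o_h),
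\]
with entries of non-positive index omitted. A \emph{centralized strategy} maps histories to joint actions. The largest expected total reward of a centralized strategy is $V^*$.

\subsubsection{Communication components}
At step $h$, agent $i$ first receives a \emph{view} $y_{i,h}$. The main case is $y_{i,h}=o_{i,h}$, with no baseline sharing. We allow $y_{i,h}$ to be any known function of the window of some length $L_0$, which covers baseline sharing with bounded delays, QC or not.

Each agent then decides whether to \emph{call}. If anyone calls, all agents learn the history and the team pays $\kappa\in(0,1]$. Finally the agents choose their control actions. Agents forget nothing, and both decisions may depend on everything the agent knows, including the absence of calls.

\subsubsection{Strategies and solution concept}
A \emph{strategy} $g$ specifies all calling and control decisions. It suffices to compare with deterministic strategies, since randomized ones are mixtures of them. Let $R(g)$ be the expected total reward and $N(g)$ the expected number of steps with a call. The team maximizes $J(g)=R(g)-\kappa N(g)$, or equivalently minimizes
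\[
\Reg(g)=V^*-J(g)=\big(V^*-R(g)\big)+\kappa N(g).
\]
A \emph{$\rho$-approximation algorithm} outputs, with probability at least $2/3$, a strategy $\hat g$ with $\Reg(\hat g)\le\rho\min_g\Reg(g)+\epsilon$. Strategies are output as programs, and time bounds cover both finding and executing them.

At a given history, let $\gap_h(a)=V_h^*-Q_h^*(a)$, where $V_h^*$ and $Q_h^*$ are the optimal centralized values. The history is a \emph{$\Delta$-tie} if two distinct joint actions have $\gap_h(a)<\Delta$. Let $T_\Delta(g)$ be the expected number of $\Delta$-ties that $g$ visits. The plant \emph{has gap $\Delta$} if no reachable history is a $\Delta$-tie. This is a property of the centralized problem and does not involve the IS.

\begin{remark}[Other message models]\label{rem:model}
A call is answered within the same step, as in \cite{sudhakara}. In the formulation of \cite{LYZ}, this amounts to splitting each step into a request timestep and a reply timestep. Suppose now that agents may also send arbitrary messages, and that every step with a message costs at least $\kappa_0\le\kappa$. Any such protocol is simulated by a strategy that calls in exactly those steps. Theorem~\ref{thm:gap} then holds against all these protocols with $\max\{\kappa/\kappa_0,\kappa/\Delta\}$ in place of $\max\{1,\kappa/\Delta\}$; see \eqref{eq:split}.
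\end{remark}

\subsection{References and Interruptions}

A \emph{reference} is a deterministic centralized strategy $\pi=(\pi_h)_{h\in[H]}$ that depends only on the window of length $L_0$. A \emph{library} $\Pi$ is a finite nonempty set of references.

\begin{definition}[Interruptions]
Fix $g$ and a rule that selects $\pi^h\in\Pi$ as a function of the history at step $h$, starting from a fixed $\pi^0\in\Pi$. Step $h$ is \emph{interrupted} if a call occurs, or $a_h$ differs from the action prescribed by $\pi^{h-1}$, or $\pi^h\ne\pi^{h-1}$. We let $I_\Pi(g)$ be the minimum, over selection rules, of the expected number of interrupted steps.
\end{definition}

If $g$ executes a centralized strategy $\pi$ exactly, then $I_{\{\pi\}}(g)=N(g)$. If $\Pi$ consists of the $|\cA|$ constant strategies, and $g$ starts from a fixed joint action and changes it only at calls, then again $I_\Pi(g)=N(g)$. In both examples the calling rules of $g$ are unrestricted.

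\section{Hardness and Structural Assumptions}\label{sec:hard}

With negligible $\kappa$ the problem is a POMDP, which is PSPACE-hard in general \cite{papadimitriou}. We therefore keep the following assumption from \cite{LYZ}. It concerns the joint observation, and an individual agent may observe nothing.

\begin{assumption}[$\gamma$-observability \cite{evendar,GMRplan}]\label{as:obs}
For some $\gamma\in(0,1]$, all $h$, and all distributions $b,b'$ on $\cS$, we have $\|\mathbb O_h^\top b-\mathbb O_h^\top b'\|_1\ge\gamma\|b-b'\|_1$.
\end{assumption}

The next two lemmas show what an approximation factor must depend on. Both assume that NP has no randomized quasi-polynomial algorithms. An algorithm is \emph{efficient} here if it runs in time quasi-polynomial in the input size and $1/\epsilon$. Proofs are in \S\ref{app:hard}.

\begin{lemma}[The price-to-gap ratio is necessary]\label{lem:hardgap}
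Fix $\Delta\in(0,1/2]$, $\kappa\in(0,1]$, and $\rho<\kappa/(2\Delta)$. There is no efficient $\rho$-approximation algorithm for plants with gap $\Delta$, even when $n=2$, $H=1$, and $\gamma=1$.
\end{lemma}

\begin{lemma}[The number of agents is necessary]\label{lem:hardn}
Fix $n\ge4$. There is no efficient $(n/2-1)$-approximation algorithm for $n$ agents, even when $H=1$, $\gamma=1$, and $\kappa\le\Delta=1$.
\end{lemma}

The restriction of communication decisions to common information, which is what makes beliefs tractable in \cite{LYZ}, is too costly for our purpose.

\begin{lemma}[Private triggers are necessary]\label{lem:common}
For every $H\ge2$ there is a two-agent problem with $\gamma=\Delta=1$ in which every strategy whose calls depend only on common information has $\Reg\ge H\min_g\Reg(g)>0$.
\end{lemma}

\section{Solving Non-Classical LTC Problems Provably}\label{sec:solve}

We first replace the plant by a Markov model on windows. Our strategy then runs in phases, each beginning at a step at which the history is known to all. We fix the control actions within a phase (\S\ref{sec:guess}), show how an agent can condition on her own views (\S\ref{sec:sample}), and construct the calling rules (\S\ref{sec:call}). A backward recursion joins the phases (\S\ref{sec:plan}). Proofs are in \S\ref{app:solve}.

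\subsection{A Markov Model on Windows}

Fix $L\ge L_0$ and put $x_h=(z_h,a_h)\in\cX_h$. Let $x_0$ and $z_{H+1}$ be dummy values, and let $X=\max_h|\cX_h|$. A \emph{Markov model} consists of rewards $r_h(x_h)\in[0,1]$ and laws $P_h(\cdot\mid x_h)$ for $o_{h+1}$, and hence for $z_{h+1}$. Every strategy for the plant can be run in such a model.

\begin{definition}
A Markov model is \emph{$\xi$-accurate} if, under every centralized strategy in the plant,
\[
\sum_{h=0}^{H-1}\EE\big\|\PP(o_{h+1}=\cdot\mid o_{1:h},a_{1:h})-P_h(\cdot\mid x_h)\big\|_1+\sum_{h=1}^H\EE\big|\EE[\mathcal R_h\mid o_{1:h},a_{1:h}]-r_h(x_h)\big|\le\xi .
\]
\end{definition}

\begin{lemma}\label{lem:model}
Let Assumption~\ref{as:obs} hold, let $\xi\in(0,1/2)$, and let $L\ge C\gamma^{-4}\log(H|\cS||\cO|/(\gamma\xi))$. In time polynomial in $(|\cO||\cA|)^L$, $|\cS|$, $H$, $1/\xi$, and $1/\delta$, a $\xi$-accurate model can be (a) computed from the plant, or (b) learned with probability $1-\delta$ from episodes run under centralized strategies.
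\end{lemma}

This lemma is a consequence of \cite{GMRplan,GMRlearn}, close to results in \cite{LZ}. Up to and including Proposition~\ref{prop:markov}, we work in an arbitrary Markov model. Put $K=\lceil\log_2(H+1)\rceil$ and $c=\kappa K$.

\subsection{Control between Calls}\label{sec:guess}

A \emph{phase} is given by a starting step $u$, a commonly known value $x_u=x$, a reference $\pi$, and a deadline $v\in(u,H+1]$. For $b\in\cX_s$, let $\PP^\pi_{s,b}$ be the law of the model started from $x_s=b$ under $\pi$. Agent $i$'s \emph{guess} at step $t>s$ is
\[
\varphi^{s,b}_{i,t}(y)\in\arg\max_{a\in\cA_i}\ \PP^\pi_{s,b}\big(a_{i,t}=a,\ y_{i,s+1:t}=y\big),
\]
with ties broken in a fixed order. It is computed by the forward algorithm for hidden Markov models. During the phase, agent $i$ plays $\varphi^{u,x}_{i,t}(y_{i,u+1:t})$. We write $\PP$ and $\EE$ for the law of the model when all agents do so at all steps in $(u,v)$, and we put $\cF_t=\sigma(z_{u+1:t})$.

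A guess can be wrong without anyone noticing. The actions then depend on entire private histories, so $\PP$ is not a hidden Markov model of manageable size. The following self-check will restore enough structure. Agent $i$'s \emph{record} on $(s,e]$ is the sequence $(y_{i,t},a_{i,t})_{s<t\le e}$. If $e-s\ge2$, the \emph{split point} of $(s,e]$ is $m=s+2^k$, where $2^k<e-s\le2^{k+1}$.

\begin{definition}[Certified record]
For $b\in\cX_s$, a record of agent $i$ on $(s,e]$ is \emph{$b$-certified} if
\begin{enumerate}
\item[(a)] $a_{i,t}=\varphi^{s,b}_{i,t}(y_{i,s+1:t})$ for all $t\in(s,e]$, and
\item[(b)] when $e-s\ge2$, its part on $(s,m]$ is $b$-certified and its part on $(m,e]$ is $b'$-certified for some $b'\in\cX_m$, where $m$ is the split point.
\end{enumerate}
\end{definition}

Certification is decided by dynamic programming in time polynomial in $H$ and $X$. At step $t$, each agent appends her current view and guess to her record, and calls if the record on $(u,t]$ is not $x$-certified. Let $\nu$ be the first $t\in(u,v)$ at which this happens, with $\nu=v$ if it never does. The phase ends at $\nu$ at the latest.

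We compare with arbitrary \emph{silent rules}. These are maps $m_{i,t}$ and $\alpha_{i,t}$ from $y_{i,u+1:t}$ to $\{0,1\}$ and to $\cA_i$. They describe whether a competing agent would call, and what she would play, if there has been no call since $u$. Let $\sigma_i$ be the first $t\in(u,v)$ at which $m_{i,t}=1$ or $\alpha_{i,t}\ne\varphi^{u,x}_{i,t}$, with $\sigma_i=v$ if there is none. Put $\sigma=\min_i\sigma_i$.

\begin{lemma}[Approximate separation]\label{lem:guess}
Suppose that, with $\PP^\pi_{u,x}$-probability at least $1-q$, we have $m_{i,t}=0$ and $\alpha_{i,t}=a_{i,t}$ for all $i$ and all $t\in(u,v)$. Then
\[
\PP(\sigma<v)\le(n+1)q,\qquad \PP(\nu<v)\le\big(1+n(K+1)\big)q .
\]
\end{lemma}

Thus a competitor that tracks $\pi$ in silence with high probability also plays our guesses with high probability.

\subsection{Conditioning on Private Information}\label{sec:sample}

Fix an agent $i$ and a step $t\in(u,v)$. For a function $F$ of the path $x_{u+1:t}$, define
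\[
\langle F\rangle(y)=\EE\big[F\,\one\{\nu>t,\ y_{i,u+1:t}=y\}\big].
\]
There are exponentially many $y$, and a typical one has exponentially small probability, so rejection sampling cannot estimate this quantity. Certification gives a recursive factorization that can be used instead.

\begin{lemma}\label{lem:sample}
For every integer $\Lambda\ge1$ there is a randomized estimator $\widehat{\langle F\rangle}(y)$ with
\[
\sum_y\EE\big|\widehat{\langle F\rangle}(y)-\langle F\rangle(y)\big|\le2\|F\|_\infty/\sqrt\Lambda .
\]
On input $y$, it evaluates $F$ on at most $\Lambda X$ paths, in all of which agent $i$'s views are $y$. Its remaining work takes time $\Lambda\,(nHX)^{O(nK)}$.
\end{lemma}

\subsection{Choosing When to Call}\label{sec:call}

Suppose that we have values $U_t(z_t)$ for ending the phase at step $t$ with the history known to all, with $U_{H+1}=0$. For $u<t\le\nu$, put
\begin{equation}\label{eq:Y}
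Y_t=\sum_{u<h<t}r_h(x_h)+U_t(z_t)-\kappa\one\{t=\nu\le H\}.
\end{equation}
In our application $|Y_t|\le H$. A call before $\nu$ need not end the phase. The agents look at the history, and then either stop or resume their guesses as if the call had not occurred. If the phase ends at $\tau\le\nu$, its \emph{net payoff} is $Y_\tau$ minus $\kappa$ times the number of steps $t\le\tau$ with $t<\nu$ at which a call occurs.

We construct $\tau$ and the calling rules in rounds, starting from $\tau=\nu$ and no rules. Let $M$ be the least positive integer with $2^Mc\ge H$, and put $\theta_j=2^{M-j+1}c$ for $0\le j\le M$. Stage $j=1,\dots,M$ consists of one round for each agent, with threshold $\theta=\theta_j$. Given the current $\tau$, the gain from stopping at $t$ is
\[
D_t=\one\{\tau>t\}\big(Y_t-\EE[Y_\tau\mid\cF_t]\big).
\]
The round of agent $i$ produces a new stopping time $\tau'\le\tau$ as follows.
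\begin{enumerate}
\item Estimate $D_t$ by simulated continuations, obtaining $\widehat D_t$. Put $\widetilde D_t=\one\{\tau>t\}(\widehat D_t-c)^+$.
\item For $t=u+1,\dots,v-1$ in order, put $\Phi_t=\one\{\tau'\ge t\}\widetilde D_t$. The round's rule makes agent $i$ call at step $t$ on views $y$ if $\widehat{\langle\Phi_t-\theta\rangle}(y)>0$. Here $\tau'$ is the minimum of $\tau$ and the first step at which this rule calls and $\widetilde D_t>0$.
\end{enumerate}
The event $\{\tau'\ge t\}$ involves the new rule only at steps before $t$, so the definition is not circular. Rules from all rounds stay in force. The final $\tau$ can be implemented, because $\tau=t<\nu$ occurs only at a call, when all agents know the history.

Each estimator uses fresh random numbers, which are drawn once, stored, and reused for all inputs. The rules are therefore deterministic programs. We call the estimates \emph{$\zeta$-good} if, in every round and at every $t$, we have $|\widehat D_t-D_t|\le c$ on all paths of positive probability, and the errors in step~2 sum over $y$ to at most $\zeta$ in absolute value.

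\begin{lemma}[Competing with all calling rules]\label{lem:call}
Suppose the estimates are $\zeta$-good. For each $i$, let $\sigma_i\in(u,v]$ be a stopping time for agent $i$'s views. Put $\sigma=\min_i\sigma_i$ and $p=\sum_i\PP(\sigma_i<v)$. Suppose that a number $B$ satisfies
\begin{equation}\label{eq:B}
\EE Y_{\sigma\wedge\tau}\ge B-c\,\PP(\sigma\wedge\tau<v)\quad\text{for every stopping time }\tau\le\nu .
\end{equation}
Then the expected net payoff of the phase is at least $B-c\,\PP(\nu<v)-(4M+5)cp-3nH\zeta$.
\end{lemma}

The coefficient of $B$ is exactly one. This lets us join many phases without compounding an approximation factor.

\subsection{Planning with Finite-Time Complexity}\label{sec:plan}

A phase that starts at $u$ has deadline $v(u)$. We put $v(0)=H+1$ and $v(u)=\min\{u+2^k,H+1\}$, where $2^k$ is the largest power of two dividing $u\ge1$. The planner sets $W_H=0$ and does the following for $u=H-1,\dots,0$.
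\begin{enumerate}
\item Put $U_t(z)=\max_{a\in\cA}\{r_t(z,a)+W_t(z,a)\}$ for $u<t\le H$.
\item For every $x\in\cX_u$ and $\pi\in\Pi$, construct the phase $(u,x,\pi,v(u))$ and estimate its expected net payoff by an empirical mean.
\item Let $W_u(x)$ be the largest estimate, and store the corresponding phase.
\end{enumerate}
The output $\hat g$ begins with the phase stored for $x_0$. When a phase ends at $t\le H$ there is a call, which at the deadline is made by convention. The agents then play the action attaining $U_t(z_t)$ and, if $t<H$, begin the phase stored for $x_t$.

\begin{proposition}\label{prop:markov}
In any Markov model, there is an algorithm running in time $(nHX|\Pi|/(\epsilon\delta))^{O(n\log(H/\epsilon))}$ whose output satisfies, with probability $1-\delta$,
\[
J(\hat g)\ge R(g)-\beta\kappa I_\Pi(g)-\epsilon\quad\text{for all }g,\qquad\text{where }\beta=O\big(n^2\log^3(H/\epsilon)\big).
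\]
\end{proposition}

We now return to the plant. Put
\[
L=L_0+\big\lceil C\gamma^{-4}\log\big(nH|\cS||\cO|/(\gamma\epsilon)\big)\big\rceil,\qquad Q=nH|\cS||\Pi|(|\cO||\cA|)^L/(\epsilon\delta).
\]

\begin{theorem}[Competing with a library]\label{thm:library}
Let Assumption~\ref{as:obs} hold. Given the plant and a library $\Pi$, one can compute in time $Q^{O(n\log(H/\epsilon))}$ a strategy $\hat g$ such that, with probability $1-\delta$,
\[
J(\hat g)\ge R(g)-\beta\kappa I_\Pi(g)-\epsilon\quad\text{for every strategy }g,
\]
where $1\le\beta=O(n^2\log^3(H/\epsilon))$.
\end{theorem}

Taking the optimal strategy of the Markov model as the only reference gives our main result, in which no library appears.

\begin{theorem}[Approximating the LTC optimum]\label{thm:gap}
Let Assumption~\ref{as:obs} hold. Given the plant, one can compute in time $Q^{O(n\log(H/\epsilon))}$, with $|\Pi|=1$, a strategy $\hat g$ such that, with probability $1-\delta$, for every strategy $g$ and every $\Delta\ge\epsilon$,
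\[
\Reg(\hat g)\le2\beta\max\{1,\kappa/\Delta\}\Reg(g)+\beta\kappa\,T_\Delta(g)+\epsilon .
\]
In particular, \eqref{eq:intro} holds if the plant has gap $\Delta$. The algorithm does not need to know $\Delta$.
\end{theorem}

For fixed $\gamma$ and polylogarithmic $L_0$, the running time is quasi-polynomial in $|\cS|$, $|\cO|$, $|\cA|$, $|\Pi|$, $H$, $1/\epsilon$, and $1/\delta$ when $n$ is fixed. It remains so for growing $n$ if every agent has at least two observations, since then $n\le\log_2|\cO|$.

\subsection{LTC with Finite-Time and Sample Complexities}

The learner knows the view maps, $\kappa$, $|\cS|$, and $\gamma$, but not the kernels or the reward functions. Training is centralized: it runs centralized strategies and sees joint observations, actions, and rewards. Only the final strategy is charged for communication.

\begin{theorem}\label{thm:learn}
The conclusions of Theorems~\ref{thm:library} and~\ref{thm:gap} hold for an unknown plant, with $Q^{O(1)}$ training episodes and the same time bound.
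\end{theorem}

\section{Solving LTC with a Communication Budget}\label{sec:budget}

Theorem~\ref{thm:library} loses no factor on the reward, so it also applies when communication is limited rather than priced.

\begin{corollary}\label{cor:budget}
Let Assumption~\ref{as:obs} hold, and suppose $R_k=\max\{R(g):I_\Pi(g)\le k\}$ is defined. Within the bounds of Theorems~\ref{thm:library} and~\ref{thm:learn}, one can compute or learn, with probability $1-\delta$, a mixture $\hat g$ of strategies with
\[
R(\hat g)\ge R_k-\epsilon,\qquad N(\hat g)\le O\big(n^2\log^3(H/\epsilon)\big)\,k+\epsilon .
\]
\end{corollary}

Two cases need no gap. First, if a given finite-memory centralized strategy can be executed with $k$ calls in expectation, by however intricate a protocol, then its reward can be attained efficiently with $O(\beta k)+\epsilon$ calls. Second, take the library of constant strategies. We then match every decentralized event-triggered controller that holds its input between transmissions and transmits $k$ times in expectation, with the inputs and all agents' triggers optimized jointly.

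\section{Concluding Remarks}

We have given quasi-polynomial planning and learning algorithms for LTC with no baseline sharing, privately triggered communication, and arbitrary dynamics. For a fixed number of agents, their approximation factor is optimal up to logarithms. The algorithms are not practical as they stand, and they count exchanges rather than bits. We do not know whether the logarithms are needed, whether the right dependence on the number of agents is $n$ or $n^2$, or whether polynomial time is possible when the joint observation determines the state.

\clearpage
\appendix
\begin{center}{\Large\bf Appendices}\end{center}

\section{Deferred Details of \S\ref{sec:hard}}\label{app:hard}

In all three constructions the state is the joint observation, so $\gamma=1$. There is no baseline sharing.

\subsection{Proof of Lemma~\ref{lem:hardgap}}
It is NP-hard to decide whether an explicitly given two-prover one-round game has value $1$ or value at most $1/2$ \cite{ALMSS,raz}. We may assume that every possible question pair has an accepted answer pair, since otherwise the value is not $1$. Designate one such answer pair for each question pair.

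Let the state be the question pair. Each agent observes her own question, and her action is her answer. The reward is $1$ for the designated pair, $1-\Delta$ for any other accepted pair, and $0$ otherwise. Then $V^*=1$ and the plant has gap $\Delta$.

If the game has value $1$, a strategy without calls has $\Reg\le\Delta$. Suppose the value is at most $1/2$, and take any strategy. The answers it gives in the absence of a call, extended arbitrarily to questions on which an agent calls, are rejected with probability at least $1/2$. On that event the team pays $\kappa$ or earns $0$. Hence $\Reg\ge\kappa/2$. A $\rho$-approximation with $\epsilon<\kappa/2-\rho\Delta$ distinguishes the two cases.\qed

\subsection{Proof of Lemma~\ref{lem:hardn}}
For $n\ge4$, it is NP-hard to approximate minimum vertex cover in $n$-partite $n$-uniform hypergraphs, with the partition given, within any constant below $n/2-1+1/(2n)$ \cite[Theorem 1.4]{sachdeva}. We allow vertex weights $w$ that sum to one, with least weight $w_{\min}$ at least inverse polynomial. Let $E$ be the edge set, and let $\eta$ be a small constant multiple of $w_{\min}$. Agent $i$ owns the $i$th part. The states are of three kinds.
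\begin{itemize}
\item With probability $1/2$, all agents see $\bot$.
\item For each vertex $a$, with probability $(1/2-\eta)w(a)$, its owner sees $a$ and the others see $\bot$.
\item For each edge, with probability $\eta/|E|$, every agent sees her vertex of that edge.
\end{itemize}
Only agent $1$ has a choice of control action. She earns $1$ for saying correctly whether the state is an edge, and $0$ otherwise. Thus $\Delta=1$. Put $\kappa=\eta/|E|$, so that every state has probability at least $\kappa$.

Given a cover $V'$, let the agents call on seeing a vertex of $V'$, and let agent $1$ answer ``no'' when there is no call. This has $\Reg\le\kappa(w(V')/2+\eta)$.

Conversely, a strategy with $\Reg<\kappa/2$ never errs and never calls on $\bot$. The vertices on which it calls form a cover $V'$. Indeed, agent $1$ cannot distinguish an uncovered edge from the state that shows only her vertex of that edge. So $\Reg\ge\kappa(1/2-\eta)w(V')$. If $\Reg\ge\kappa/2$, the same inequality holds with $V'$ the set of all vertices.

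With $\epsilon=\kappa\eta$, a $\rho$-approximation therefore yields a cover within a factor $\rho(1+O(\eta/w_{\min}))$ of the minimum. Taking $\eta/w_{\min}$ small proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:common}}
Let the states be independent bits of mean $1/H$, seen by agent $1$ only. Agent $2$, the only one with a choice of action, earns $1$ for naming the current bit. Put $\kappa=1/H$. Calling exactly when the bit is $1$ gives $\Reg=1/H$. Every strategy has positive $\Reg$, since it calls or errs with positive probability. If calls depend only on common information, the decision to call is independent of the current bit. Each step then costs $\kappa$ or has error probability at least $1/H$. So $\Reg\ge1$.\qed

\section{Deferred Details of \S\ref{sec:solve}}\label{app:solve}

\subsection{Proof of Lemma~\ref{lem:model}}
Let $b_h$ be the posterior of $s_h$ given the history. For $h>L$, let $b^{\rho}(z_h)$ be the posterior obtained by filtering the window from a prior $\rho$ on $s_{h-L}$, defined arbitrarily on impossible windows. We use two results for $\gamma$-observable POMDPs, with $\eta'\in(0,1/2)$. Their convention that the first step has no observation is met by adding a dummy step.
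\begin{itemize}
\item[(F1)] \cite[Theorem 4.1]{GMRplan}. If $L\ge C\gamma^{-4}\log(|\cS|/\eta')$, then $\EE\|b_h-b^{\rm unif}(z_h)\|_1\le\eta'$ for every $h>L$ and every mixture of centralized strategies.
\item[(F2)] \cite[Theorem 3.1]{GMRlearn}. For rewards in $[0,1]$ that are functions of the current observation, an $\eta'$-optimal mixture of centralized strategies can be learned with probability $1-\delta$. The time and sample complexity are $(|\cO||\cA|)^{C\gamma^{-4}\log(H|\cS||\cO|/(\gamma\eta'))}\log(1/\delta)$.
\end{itemize}

\noindent\textbf{Part (a).} Predict the reward and the next observation from $b_h$ for $h\le L$, and from $b^{\rm unif}(z_h)$ for $h>L$. Each of the two errors at step $h$ is at most $\|b_h-b^{\rm unif}(z_h)\|_1$. Apply (F1) with $\eta'=\xi/(2H)$.

\medskip\noindent\textbf{Part (b): covering the states.} Put $O=|\cO|$ and $\eta=\xi/(10|\cS|(H+1))$, and fix a step $t$. We find a mixture of strategies whose law $\rho$ of $s_t$ satisfies
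\begin{equation}\label{eq:cover}
d(s)\le\Gamma\rho(s)+\eta\quad\text{for all }s\in\cS\text{ and every attainable law }d\text{ of }s_t,
\end{equation}
with $\Gamma$ polynomial in $O$ and $\log(1/(\gamma\eta))$. The construction is a variant of the spanner argument of \cite{GMRlearn}.

Write any $f\in\mathbb R^{\cS}$ as a zero-sum vector plus $m$ times a distribution. Then $\|\mathbb O_t^\top f\|_1\ge|m|$ and $\|\mathbb O_t^\top f\|_1\ge\gamma\|f\|_1-2|m|$. Hence $\|\mathbb O_t^\top f\|_1\ge\gamma\|f\|_1/3$. By duality, for each $s$ there is $\psi_s\in\mathbb R^{\cO}$ with $\|\psi_s\|_\infty\le3/\gamma$ and $\psi_s\cdot\mathbb O_t^\top d=d(s)$ for all $d$.

Start from $\Sigma=\lambda^2I$ on $\mathbb R^{\cO}$, for a small $\lambda>0$. For each of the $2O$ vectors $w=\pm\Sigma^{-1/2}e_k$, apply (F2) with reward $(1+\lambda w(o_t))/2$ at step $t$ and accuracy $\lambda/4$. This maximizes $w\cdot\ell$, over attainable laws $\ell$ of $o_t$, to within $1/2$. Estimate the law of $o_t$ under the returned strategy by $\hat\ell$, to within $\lambda/2$ in $\ell_1$. If $w\cdot\hat\ell\ge1$ for some $w$, keep that strategy, add $\hat\ell\hat\ell^\top$ to $\Sigma$, and repeat.

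Each addition at least doubles $\det\Sigma$. The number $k$ of additions thus satisfies $2^k\le(1+k/\lambda^2)^O$, and so is at most a constant times $O\log(O/\lambda)$. At termination, every attainable $\ell$ has $\|\Sigma^{-1/2}\ell\|_\infty\le2$. Let $d_1,\dots,d_k$ be the state laws of the kept strategies. By Cauchy--Schwarz,
\[
d(s)\le2\sqrt O\,(\psi_s^\top\Sigma\psi_s)^{1/2}\le2\sqrt O\Big(\sum_{j=1}^kd_j(s)+\frac{3\lambda}{\gamma}(\sqrt O+k)\Big).
\]
Take $\lambda$ to be a large enough constant power of $\gamma\eta/O$. The uniform mixture of the kept strategies then satisfies \eqref{eq:cover} with $\Gamma=2k\sqrt O$. (The inequality forces $k\ge1$, since $\eta|\cS|<1$.)

\medskip\noindent\textbf{Part (b): estimating the model.} Let $h>L$ and $t=h-L$. Run this mixture to reach step $t$, and then play uniformly random actions $a_t,\dots,a_h$. Let $P_h(\cdot\mid x_h)$ and $r_h(x_h)$ be the empirical conditional law and mean, with arbitrary values at unseen $x_h$. They estimate the predictions made from $b^\rho(z_h)$.

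For $f:\cX_h\to[0,3]$, let $f^*(s)$ be the maximum of $\EE[f(x_h)\mid s_t=s]$ over strategies for steps $t,\dots,h$ that use only the entries of the window. Conditioning on $s_t$ and the history at $t$ shows that, under any centralized strategy,
\begin{equation}\label{eq:transfer}
\EE f\le\sum_sd(s)f^*(s)\le\Gamma\sum_s\rho(s)f^*(s)+3|\cS|\eta .
\end{equation}
Put $\eta'=\eta/(5\Gamma)$. The assumed bound on $L$ lets us apply (F1) with this $\eta'$.

First take $f=\|b^\rho-b^{\rm unif}\|_1$. For a given $s$, run the mixture and then the strategy attaining $f^*(s)$. Under this strategy $b^\rho(z_h)=\EE[b_h\mid z_h]$. Jensen's inequality and (F1) give $\rho(s)f^*(s)\le\eta'$.

Next let $f$ be the sum of the two sampling errors at $x_h$. Then $\sum_s\rho(s)f^*(s)$ is at most $|\cA|^{L+1}$ times the mean of $f$ under the exploration law. With $\Lambda$ episodes, that mean has expectation at most a constant times $\sqrt{XO/\Lambda}$. By Markov's inequality, polynomially many episodes make $\sum_s\rho(s)f^*(s)\le\eta'$ with the required probability.

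By (F1) and \eqref{eq:transfer}, the error at step $h$ is at most
\[
2\big(\eta'+\Gamma|\cS|\eta'+3|\cS|\eta\big)+\Gamma\eta'+3|\cS|\eta\le10|\cS|\eta=\xi/(H+1).
\]
For $h\le L$ the window is the whole history. We play uniform actions from the start, and only the sampling error arises. A union bound over the polynomially many uses of (F2) and the estimates completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:guess}}
Write $\PP^\pi=\PP^\pi_{u,x}$, and let $E$ be the event in the hypothesis. For $0\le k\le K$ put
\[
s_k(t)=u+2^k\big\lfloor(t-1-u)/2^k\big\rfloor .
\]
Agent $i$'s \emph{level-$k$ guess} at $t$ is $\varphi^{s,x_s}_{i,t}(y_{i,s+1:t})$, where $s=s_k(t)$ and $x_s$ is the true value. Since $s_K(t)=u$, the level-$K$ guess is the one used in the phase. The $\sigma$-algebras $\cG_t=\sigma(y_{i,u+1:t},x_{u:s_k(t)})$ increase with $t$. By the Markov property, the level-$k$ guess is a most likely value of $a_{i,t}$ given $\cG_t$ under $\PP^\pi$.

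Let $T_{i,k}$ be the first $t\in(u,v)$ at which this guess differs from $\alpha_{i,t}$, or $v$ if there is none. It is a stopping time for $(\cG_t)$. On $E$ we have $a_{i,t}=\alpha_{i,t}$. So on $\{T_{i,k}=t\}$,
\[
\PP^\pi(E\mid\cG_t)\le\PP^\pi(a_{i,t}=\alpha_{i,t}\mid\cG_t)\le\PP^\pi(a_{i,t}=\text{level-$k$ guess}\mid\cG_t)\le\PP^\pi(E^c\mid\cG_t).
\]
Integrating and summing over $t<v$ gives $\PP^\pi(E\cap\{T_{i,k}<v\})\le q$.

Let $E_1$ be the event that $E$ holds and $T_{i,K}=v$ for all $i$. Then $\PP^\pi(E_1)\ge1-(n+1)q$. On $E_1$ the phase's guesses are the actions of $\pi$, so each path in $E_1$ has the same probability under $\PP$ and $\PP^\pi$. Also $\sigma=v$ on $E_1$. This proves the first bound.

Let $E_2\subseteq E_1$ be the event that $E$ holds and $T_{i,k}=v$ for all $i$ and $k$. Then $\PP(E_2)=\PP^\pi(E_2)\ge1-(1+n(K+1))q$. On $E_2$ the guesses of all levels are correct. We claim that on $E_2$ every record on $(s,e]\subseteq(u,v)$ is $x_s$-certified whenever, for some $k\le K$, $2^k$ divides $s-u$ and $e-s\le2^k$.

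Condition (a) holds because $s_k(t)=s$ for $t\in(s,e]$. For condition (b), the split point is $m=s+2^{k'}$ with $k'<k$. Both parts have length at most $2^{k'}$, and $2^{k'}$ divides $s-u$ and $m-u$. The claim follows by induction on the length, with $b'=x_m$. Applying it to $(u,t]$ with $k=K$ gives $\nu=v$ on $E_2$.\qed

\subsection{Proof of Lemma~\ref{lem:sample}}
For $s<e$, $x\in\cX_s$, and $\mathbf b=(b_1,\dots,b_n)\in\cX_s^n$, call a path $\omega=x_{s+1:e}$ \emph{$\mathbf b$-certified} if each agent $j$'s record is $b_j$-certified. With $x_s=x$, define
\[
\mu^{x,\mathbf b}_{s,e}(\omega)=\one\{\omega\text{ is $\mathbf b$-certified}\}\prod_{h=s+1}^eP_{h-1}(z_h\mid x_{h-1}).
\]
By condition (a), this is a restriction of the law of the model when each agent $j$ plays $\varphi^{s,b_j}_{j,h}$. Its total mass is therefore at most one, even if the $b_j$ differ from $x$.

Let $m$ be the split point. Put $\chi_{\mathbf b'}(\omega)=1$ if $\omega$ is $\mathbf b$-certified and $\mathbf b'$ is the lexicographically first vector that certifies $x_{m+1:e}$, and $\chi_{\mathbf b'}(\omega)=0$ otherwise. Condition (b) gives
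\begin{equation}\label{eq:factor}
\mu^{x,\mathbf b}_{s,e}(\omega)=\sum_{\mathbf b'\in\cX_m^n}\chi_{\mathbf b'}(\omega)\,\mu^{x,\mathbf b}_{s,m}(x_{s+1:m})\,\mu^{x_m,\mathbf b'}_{m,e}(x_{m+1:e}).
\end{equation}

The \emph{fiber} of $(y,x')$ is the set of paths with $y_{i,s+1:e}=y$ and $x_e=x'$. For each $(s,e,x,\mathbf b)$ and each fiber, we construct a random weight $w_{y,x'}\ge0$ and a random path $\Omega$, which lies in the fiber when the weight is positive. They will satisfy
\begin{equation}\label{eq:particle}
\EE[w_{y,x'}G(\Omega)]=\sum_{\omega\in\text{fiber}}\mu^{x,\mathbf b}_{s,e}(\omega)G(\omega)\ \text{ for all }G,\qquad\sum_{y,x'}\|w_{y,x'}\|_2\le2,
\end{equation}
where $\|w\|_2=(\EE w^2)^{1/2}$. If $e=s+1$, the fiber has at most one path, and we return it with its mass.

Otherwise write $y=(y^-,y^+)$ for the parts before and after the split, and put $\Lambda_0=16X^{2n}$. For each $x_m\in\cX_m$ and $\mathbf b'\in\cX_m^n$, do the following $\Lambda_0$ times, with all draws independent. Draw $(w^-,\Omega^-)$ recursively for $\mu^{x,\mathbf b}_{s,m}$ and the fiber of $(y^-,x_m)$. Draw $(w^+,\Omega^+)$ for $\mu^{x_m,\mathbf b'}_{m,e}$ and the fiber of $(y^+,x')$. Give the concatenated path the weight $w^-w^+\chi_{\mathbf b'}/\Lambda_0$. Finally, let $w_{y,x'}$ be the sum of all these weights, and choose $\Omega$ among the concatenations in proportion to them.

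The first part of \eqref{eq:particle} follows from \eqref{eq:factor}. The weight $w_{y,x'}$ is an average of $\Lambda_0$ independent copies of a variable whose $L^2$ norm is at most $\sum_{x_m,\mathbf b'}\|w^-\|_2\|w^+\|_2$. Hence
\[
\|w_{y,x'}\|_2\le\EE w_{y,x'}+\Lambda_0^{-1/2}\sum_{x_m,\mathbf b'}\|w^-\|_2\|w^+\|_2 .
\]
Sum over $(y^+,x')$, then over $\mathbf b'$, and then over $(y^-,x_m)$. By induction the total is at most $1+\Lambda_0^{-1/2}\cdot2\cdot X^n\cdot2=2$. This proves \eqref{eq:particle}. The recursion has depth at most $K$ and branching $X^{O(n)}$, so one draw takes time $(nHX)^{O(nK)}$.

On $\{\nu>t\}$, the law of $x_{u+1:t}$ under $\PP$ agrees with $\mu^{x,(x,\dots,x)}_{u,t}$. For this measure and each $x'\in\cX_t$, average $\Lambda$ independent copies of $w_{y,x'}\cdot(F\one\{\nu>t\})(\Omega)$, and add the averages over $x'$. The result is unbiased for $\langle F\rangle(y)$. Its mean absolute error is at most $\|F\|_\infty\Lambda^{-1/2}\sum_{x'}\|w_{y,x'}\|_2$. Sum over $y$.\qed

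\subsection{Proof of Lemma~\ref{lem:call}}
\noindent\textbf{Part I: one round.} Consider agent $i$'s round with threshold $\theta\ge2c$. Let $\tau$ and $\tau'$ be the stopping times before and after it, with gains $D_t$ and $D'_t$. Goodness gives $D_t^+-2c\le\widetilde D_t\le D_t^+$. Let $\mathcal C_t$ be the set of views on which the round's rule calls at $t$. Put
\[
n'=\sum_t\PP\big(\nu>t,\ y_{i,u+1:t}\in\mathcal C_t\big).
\]
This counts the rule's calls even after the phase has ended, so it bounds the expected number of its actual calls.

On $\{\tau'=t<\tau\}$ we have $D_t\ge\widetilde D_t=\Phi_t>0$. This event is the same as $\{y_{i,u+1:t}\in\mathcal C_t,\ \Phi_t>0\}$. Therefore
\begin{equation}\label{eq:gain}
\EE Y_{\tau'}-\EE Y_\tau=\sum_t\EE[\one\{\tau'=t<\tau\}D_t]\ge\sum_t\sum_{y\in\mathcal C_t}\langle\Phi_t\rangle(y)\ge\theta n'-H\zeta .
\end{equation}
The same identity, conditional on $\cF_t$, shows that $\EE[Y_{\tau'}\mid\cF_t]\ge\EE[Y_\tau\mid\cF_t]$ on $\{\tau'>t\}$. Thus
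\begin{equation}\label{eq:mono}
(D'_t)^+\le\one\{\tau'>t\}D_t^+ .
\end{equation}
On views in $\mathcal C_t$, the event $\tau'>t$ forces $\widetilde D_t=0$, so $(D'_t)^+\le2c$. On other views, $(D'_t)^+\le\Phi_t+2c$. Goodness also gives $\sum_{y\notin\mathcal C_t}\big(\langle\Phi_t-\theta\rangle(y)\big)^+\le\zeta$. The event $\{\sigma_i=t\}$ is determined by $y_{i,u+1:t}$, so
\begin{equation}\label{eq:local}
\sum_{t<v}\EE\big[\one\{\sigma_i=t\}(D'_t)^+\big]\le2\theta\,\PP(\sigma_i<v)+H\zeta .
\end{equation}
By \eqref{eq:mono}, this inequality remains true for the gains after all later rounds.

\medskip\noindent\textbf{Part II: one stage.} Let $\tau_j$ be the stopping time after stage $j$, and let $N_j$ be the sum of $n'$ over all rounds so far. Put $\tau_0=\nu$ and $N_0=0$. With $D_t$ the gain for $\tau_j$, \eqref{eq:local} gives
\[
\EE Y_{\sigma\wedge\tau_j}-\EE Y_{\tau_j}=\sum_{t<v}\EE[\one\{\sigma=t\}D_t]\le\sum_i\sum_{t<v}\EE[\one\{\sigma_i=t\}D_t^+]\le2\theta_jp+nH\zeta .
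\]
This also holds for $j=0$, because $D_t\le2H\le\theta_0$. Moreover $\PP(\sigma\wedge\tau_j<v)\le p+\PP(\nu<v)+N_j$. Define
\[
e_j=B-cp-c\,\PP(\nu<v)-nH\zeta-\EE Y_{\tau_j}.
\]
Then \eqref{eq:B} and \eqref{eq:gain} yield, respectively,
\begin{equation}\label{eq:two}
e_j\le2\theta_jp+cN_j,\qquad\theta_j(N_j-N_{j-1})\le e_{j-1}-e_j+nH\zeta .
\end{equation}

\noindent\textbf{Part III: summing over stages.} Divide the second inequality in \eqref{eq:two} by $\theta_j$ and sum by parts. Since $\theta_{j+1}=\theta_j/2$,
\[
N_M\le\frac{e_0}{\theta_1}+\sum_{j=1}^{M-1}\frac{e_j}{\theta_j}-\frac{e_M}{\theta_M}+\frac{2nH\zeta}{\theta_M}.
\]
Apply the first inequality in \eqref{eq:two}, together with $N_j\le N_M$ and $\sum_{j<M}1/\theta_j\le1/\theta_M=1/(2c)$. The first two terms on the right are at most $4p+2(M-1)p+N_M/2$. Multiplying by $2c$ gives
\[
cN_M+e_M\le4(M+1)cp+2nH\zeta .
\]
The expected net payoff is at least $\EE Y_{\tau_M}-\kappa N_M\ge\EE Y_{\tau_M}-cN_M$. Substituting the definition of $e_M$ proves the lemma.\qed

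\subsection{Proof of Proposition~\ref{prop:markov}}
If $\kappa\le\epsilon/H$, call at every step and play an optimal centralized strategy of the model. Otherwise run the planner of \S\ref{sec:plan}. In this case $M=O(\log(H/\epsilon))$. Put
\[
\zeta=\frac{\epsilon}{5nH^2},\qquad\beta_0=K\big[(4M+5)n(n+1)+1+n(K+1)\big],\qquad\beta=K\beta_0 .
\]
Each step contributes a reward in $[0,1]$ and a price in $[0,1]$. By backward induction, the net payoff of a phase starting at $u$ has absolute value at most $H-u$, and so does $W_u$. In particular $|Y_t|\le H$. In Parts I and II we assume that all estimates are $\zeta$-good and that all empirical net payoffs are within $\zeta$ of their means.

\medskip\noindent\textbf{Part I: the deadlines.} Put $f(u)=0$ if $v(u)=H+1$, and $f(u)=1+f(v(u))$ otherwise. This counts the deadline calls that follow $u$ if no phase ends early. We have $f(0)=0$. For $u\ge1$ we have $f(u)\le K-1$, because the largest power of two dividing the starting step increases along the chain.

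Each step lies in at most $K$ of the open intervals $(u,v(u))$. Indeed, $u=0$ contributes one interval, odd $u$ contribute empty ones, and for each $1\le k\le K-1$ the intervals of the odd multiples of $2^k$ are disjoint.

\medskip\noindent\textbf{Part II: comparison with $g$.} Fix $g$ and a selection rule attaining $I_\Pi(g)$. Let $\iota_u$ be the indicator that some step in $(u,v(u))$ is interrupted. By Part I, $\sum_u\EE_g\iota_u\le KI_\Pi(g)$. Put $B_{H+1}=0$ and
\[
B_t=\EE_g\Big[\sum_{h=t}^H\big(r_h(x_h)-\beta_0\kappa\iota_h\big)\,\Big|\,z_{1:t}\Big].
\]
With $\eta=4nH\zeta$, we claim that on every history of positive probability under $g$,
\begin{equation}\label{eq:claim}
W_u(x_u)\ge\EE_g[B_{u+1}-\beta_0\kappa\iota_u\mid z_{1:u}]-\kappa f(u)-(H-u)\eta .
\end{equation}
Both sides vanish for $u=H$. Let $u<H$, and suppose the claim holds for all later steps. The maximum defining $U_t$ includes the action that $g$ takes, so
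\begin{equation}\label{eq:U}
U_t(z_t)\ge B_t-\kappa f(t)-(H-u-1)\eta,\qquad u<t\le H .
\end{equation}

Fix $z_{1:u}$. Let $v=v(u)$, let $\pi=\pi^u$ be the selected reference, and let $q=\EE_g[\iota_u\mid z_{1:u}]$. Consider the phase $(u,x_u,\pi,v)$. With $z_{1:u}$ fixed and no call since $u$, the decisions of agent $i$ under $g$ are functions of $y_{i,u+1:t}$. Extended arbitrarily to all view sequences, they are silent rules in the sense of \S\ref{sec:guess}. This does not require $g$ to have called at $u$.

A path with no interruption in $(u,v)$ has no call there and follows $\pi$. It has the same probability under $g$ and under $\PP^\pi_{u,x_u}$. Hence Lemma~\ref{lem:guess} applies, and
\begin{equation}\label{eq:pq}
p=\sum_i\PP(\sigma_i<v)\le n(n+1)q,\qquad\PP(\nu<v)\le\big(1+n(K+1)\big)q .
\end{equation}

We next verify \eqref{eq:B}. Let $\tau\le\nu$ be a stopping time, and put $T=\sigma\wedge\tau$. Before $\sigma$, the strategy $g$ makes no call and plays the guesses. So $(T,z_{u+1:T})$ has the same law under $\PP$ as under $g$ given $z_{1:u}$. The process
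\[
Z_t=\sum_{u<h<t}r_h(x_h)+B_t
\]
is a submartingale under $g$, since its conditional increments are $\beta_0\kappa\,\EE_g[\iota_t\mid z_{1:t}]\ge0$. Optional stopping gives $\EE Z_T\ge\EE_g[B_{u+1}\mid z_{1:u}]$.

If $T<v$, then \eqref{eq:Y}, \eqref{eq:U}, and $f(T)+1\le K$ give $Y_T\ge Z_T-c-(H-u-1)\eta$. If $T=v$, the definition of $f$ gives $Y_T\ge Z_T-\kappa f(u)-(H-u-1)\eta$. Thus \eqref{eq:B} holds with
\[
B=\EE_g[B_{u+1}\mid z_{1:u}]-\kappa f(u)-(H-u-1)\eta .
\]
By Lemma~\ref{lem:call} and \eqref{eq:pq}, this phase has expected net payoff at least $B-\beta_0\kappa q-3nH\zeta$. The planner tries every reference, so $W_u(x_u)\ge B-\beta_0\kappa q-\eta$. This proves \eqref{eq:claim}.

By another backward induction, the expected reward minus communication cost that $\hat g$ collects after starting a phase at $(u,x)$ is at least $W_u(x)-(H-u)\zeta$. Taking $u=0$,
\[
J(\hat g)\ge R(g)-\beta_0\kappa\sum_u\EE_g\iota_u-H\eta-H\zeta\ge R(g)-\beta\kappa I_\Pi(g)-\epsilon .
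\]
The assumptions on the estimates do not involve $g$, so this holds for all $g$ at once.

\medskip\noindent\textbf{Part III: failure probability and running time.} Put $Q_0=nHX|\Pi|/(\epsilon\delta)$. There are $Q_0^{O(1)}$ estimators, indexed by phase, round, and step. Given the random numbers drawn before it, each one estimates a fixed function.

For $\widehat D_t$, use Hoeffding's inequality and a union bound over the at most $X^H$ paths. Since $c\ge\epsilon/H$, it suffices to simulate $Q_0^{O(1)}$ continuations. In step~2 of a round, $|\Phi_t-\theta|=O(H)$. By Lemma~\ref{lem:sample} and Markov's inequality, $\Lambda=Q_0^{O(1)}$ suffices. The empirical net payoffs also need $Q_0^{O(1)}$ simulations. With these choices the total failure probability is at most $\delta$.

Let $\mathsf T_\ell$ be the time needed to evaluate, along one given path, the rules and the stopping time of the first $\ell$ rounds of a phase. Then $\mathsf T_0=Q_0^{O(1)}$. A value of $\widetilde D_t$ in round $\ell$ takes $Q_0^{O(1)}$ evaluations of the first $\ell-1$ rounds. The rule at $(t,y)$ evaluates $\Phi_t$ only on paths in which the agent's views are $y$. It therefore needs the decisions of its own round only at prefixes of $y$, and these are computed once, in order. Thus
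\[
\mathsf T_\ell\le Q_0^{O(1)}\mathsf T_{\ell-1}+Q_0^{O(nK)}.
\]
There are $nM$ rounds, so $\mathsf T_{nM}=Q_0^{O(n(M+K))}$. A phase uses later phases only through the stored tables $W_t$, so there is no nesting across phases. This bounds both planning and execution.\qed

\subsection{Proofs of Theorems~\ref{thm:library}, \ref{thm:gap}, and~\ref{thm:learn}}
Let $\beta$ be the factor in Proposition~\ref{prop:markov} for accuracy $\epsilon/4$, and put $\xi=\epsilon^2/(100\beta H^2)$. Obtain a $\xi$-accurate model from Lemma~\ref{lem:model}(a), and apply the proposition to it. The resulting programs are defined on all histories, so they can be run in the plant.

Every strategy induces a centralized one. Coupling the plant and the model step by step shows that the two laws of its history are within $\xi$ in total variation. Hence $R$ changes by at most $(H+1)\xi$ between the plant and the model, and $N$ and $I_\Pi$ change by at most $H\xi$. In the plant, therefore,
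\begin{equation}\label{eq:plant}
J(\hat g)\ge R(g)-\beta\kappa I_\Pi(g)-\epsilon/4-(3H+2+\beta H)\xi\ge R(g)-\beta\kappa I_\Pi(g)-\epsilon/2 .
\end{equation}
This proves Theorem~\ref{thm:library}. The argument only uses that references are functions of $z_h$, so it also allows references with windows of length $L$.

For Theorem~\ref{thm:gap}, take $\Pi=\{\hat\pi\}$, where $\hat\pi$ is computed by dynamic programming and is optimal in the model from every window. Fix $g$ and $h$. Let $g'$ and $g''$ be the centralized strategies that follow $g$ before step $h$, and from then on follow an optimal strategy of the plant and $\hat\pi$, respectively. In the model, $g''$ is at least as good as $g'$. Thus in the plant
\[
\EE_g\gap_h(\hat\pi_h(z_h))\le R(g')-R(g'')\le2(H+1)\xi .
\]
Also $\sum_h\EE_g\gap_h(a_h)=V^*-R(g)$, by telescoping. At a history that is not a $\Delta$-tie, $a_h\ne\hat\pi_h(z_h)$ implies $\gap_h(a_h)+\gap_h(\hat\pi_h(z_h))\ge\Delta$. Hence
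\[
I_\Pi(g)\le N(g)+T_\Delta(g)+\frac{V^*-R(g)+2H(H+1)\xi}{\Delta}.
\]
For $\Delta\ge\epsilon$, substituting in \eqref{eq:plant} gives
\begin{equation}\label{eq:split}
\Reg(\hat g)\le\Big(1+\frac{\beta\kappa}{\Delta}\Big)\big(V^*-R(g)\big)+\beta\kappa N(g)+\beta\kappa T_\Delta(g)+\epsilon ,
\end{equation}
which implies Theorem~\ref{thm:gap}.

Both arguments use the plant only to obtain the model. Replacing Lemma~\ref{lem:model}(a) by Lemma~\ref{lem:model}(b), and halving $\delta$, proves Theorem~\ref{thm:learn}.\qed

\section{Deferred Details of \S\ref{sec:budget}}

\subsection{Proof of Corollary~\ref{cor:budget}}
Put $\bar\lambda=2H/\epsilon$. Consider the prices $\lambda_j=2^j\epsilon/(2H)$ for $j=0,1,\dots$, up to the first that is at least $\bar\lambda$. Apply Theorem~\ref{thm:library} or~\ref{thm:learn} at each price with accuracy $\epsilon$. If $\lambda_j>1$, first divide the rewards, the price, and the accuracy by $\lambda_j$. All these runs share a factor $\beta=O(n^2\log^3(H/\epsilon))$. Add to their outputs the strategy that always calls and plays an $(\epsilon/2)$-optimal centralized strategy, obtained from an accurate model.

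For each $\lambda\in[0,\bar\lambda]$, one of these strategies satisfies
\[
R-\lambda(N-2\beta k)\ge R_k-\epsilon .
\]
If $\lambda\le\lambda_0$, take the strategy that always calls. Otherwise take the output for a price $\lambda_j\in[\lambda,2\lambda]$. By the minimax theorem, a single mixture satisfies the inequality for all $\lambda\in[0,\bar\lambda]$. At $\lambda=0$ this gives $R\ge R_k-\epsilon$. At $\lambda=\bar\lambda$ it gives $N\le2\beta k+(H+\epsilon)/\bar\lambda\le2\beta k+\epsilon$.

Estimate $R$ and $N$ for each strategy to within $\epsilon$ by running it. Then maximize the estimated reward over mixtures whose estimated $N$ is at most $2\beta k+2\epsilon$. This linear program returns a mixture with $R\ge R_k-3\epsilon$ and $N\le2\beta k+3\epsilon$. Rescaling $\epsilon$ and $\delta$ completes the proof.\qed

\end{document}
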